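# On the Number of Overshoots in a Discrete-Time Networked Epidemic Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a short sampling period, the discrete-time networked Susceptible-Infected-Susceptible (SIS) model does not overshoot its endemic equilibrium if all nodes start on the same side of it. We ask how many times one node can overshoot by a fixed margin when the initial condition is arbitrary. For connected simple undirected graphs with at most $N$ nodes and homogeneous rates, we prove that the largest possible number is of order exactly $(\log N)^{3/2}$, for every margin below $1/2$. The upper bound counts all infection waves of a fixed height. It extends to weighted undirected graphs and heterogeneous rates, with ratios of the rates entering the logarithm. On directed graphs, in contrast, polynomially many overshoots can occur.

## 1. INTRODUCTION

Networked SIS models describe infections, computer viruses and pieces of information that an individual can acquire repeatedly. In the deterministic versions each node carries an infection probability, which evolves in continuous time (Lajmanovich and Yorke, 1976; Van Mieghem et al., 2009) or in discrete time (Paré et al., 2020). Above the epidemic threshold, and for a short sampling period, every nonzero trajectory tends to one endemic equilibrium. This says little about what a node experiences on the way. In this paper we determine how many large waves it can go through.

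### 1.1 Related Work

Prasse and Van Mieghem (2019) show that a trajectory which starts below the endemic equilibrium stays below it, and they characterize the increasing trajectories. Liu et al. (2020) exclude overshoot for trajectories which start above the equilibrium and prove global stability. They also point out that trajectories without overshoot need not be monotone. Neither work counts oscillations.

For the continuous-time model on undirected graphs, Persoons and Van Mieghem (2026) report recently proved decay bounds for the average infection level. These are envelopes and do not limit the oscillations of a node. For the network susceptible-infected-recovered model with a rank-one interaction matrix, Alutto et al. (2023) prove that a node changes monotonicity at most twice. We know of no earlier bound on the number of SIS waves on general undirected graphs.

The closest result in spirit is linear. Sağlam (2018) proves a truncated log-convexity property of $k\mapsto v^\top S^ku$ for a symmetric nonnegative matrix $S$ and nonnegative unit vectors $u,v$. Our Lemma 4 is a one-sided bound in time of the kind introduced by Li and Yau (1986), though it needs no curvature condition. The repeated averaging in Proposition 1 is modeled on the positivity theorem of Pólya (1928). The square root it produces was suggested by the thermodynamic uncertainty relation (Barato and Seifert, 2015). None of these four results is used in the proofs.

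### 1.2 Contribution

We make two contributions. The first is an upper bound of order $(\log N)^{3/2}$ on the number of waves of a fixed height at any node of a simple undirected graph with homogeneous rates. It holds for all initial conditions and all rates under the sampling assumption of Liu et al. (2020), and it has a version for heterogeneous rates. The second is a family of graphs that attains this order. In these graphs, a node with endemic level close to $1/2$ swings between almost $0$ and almost $1$. A directed variant has polynomially many swings, so the upper bound depends on contacts being mutual.

Section 2 introduces the model. Section 3 proves the upper bound, and Section 4 gives the examples.

*Notations:* Inequalities, maxima, minima and the positive part $u_+$ are taken componentwise. We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, $\rho(G)$ for the spectral radius, and $G_\Omega$ for the principal submatrix on the index set $\Omega$. Logarithms are natural.

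## 2. PRELIMINARIES AND MODEL DESCRIPTION

This section fixes the terminology, records two matrix inequalities and presents the model.

### 2.1 Graph Theory

Let $\mathcal G$ be a strongly connected graph on $N\ge2$ nodes with nonnegative adjacency matrix $A=[a_{ij}]$, where $a_{ij}>0$ means that $j$ can infect $i$. The graph is *undirected* if $A=A^\top$. It is *simple* if $a_{ij}\in\{0,1\}$ and $a_{ii}=0$.

### 2.2 Properties of Nonnegative Matrices

The following facts are standard.

*Lemma 1.* Let $G$ be a nonnegative matrix that is self-adjoint for $\langle u,v\rangle=\sum_iw_iu_iv_i$, where $w_i>0$.

i) If $\phi\ge0$ is positive on the support of $z$, then $\langle z,Gz\rangle\le\sum_{i:z_i\ne0}w_iz_i^2(G\phi)_i/\phi_i$.

ii) If $G$ is positive semidefinite and $u,v$ have disjoint supports, then $\langle u,Gv\rangle\le\frac12\rho(G)\|u\|\|v\|$.

**Proof.** For i), use $2z_iz_j\le z_i^2\phi_j/\phi_i+z_j^2\phi_i/\phi_j$. For ii), note that $\langle u,v\rangle=0$ and that $G-\frac12\rho(G)I$ has norm at most $\frac12\rho(G)$. ∎

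### 2.3 Networked Discrete-Time SIS Model

With infection rates $\beta_{ij}=\beta_ia_{ij}$, curing rates $\delta_i$ and sampling period $h>0$, the model is

$$x_i(k+1)=x_i(k)+h\Big((1-x_i(k))\sum_{j}\beta_{ij}x_j(k)-\delta_ix_i(k)\Big).\tag{1}$$

The rates are *homogeneous* if $\beta_i=\beta$ and $\delta_i=\delta$ for all $i$. We adopt the assumptions of Liu et al. (2020), except that we exclude zero curing rates.

*Assumption 1.* $x(0)\in[0,1]^N$.

*Assumption 2.* $\beta_i>0$ and $\delta_i>0$ for all $i$.

*Assumption 3.* $h(\delta_i+\sum_j\beta_{ij})\le1$ for all $i$.

Put $W=[h\beta_{ij}]$, $d_i=h\delta_i$, $b_i=\sum_jW_{ij}$ and $r=\max_i(d_i+b_i)\le1$. With $u\oplus v=u+v-uv$, the model becomes $x(k+1)=f(x(k))$, where

$$f_i(x)=(1-d_i-b_i)x_i+\sum_jW_{ij}\,(x_i\oplus x_j).\tag{2}$$

Thus $f$ is an order-preserving map of $[0,1]^N$ into itself, and no coordinate decreases by more than $d_i\le r$ in one step.

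*Lemma 2.* (Paré et al., 2020; Liu et al., 2020) Let Assumptions 1–3 hold and $\rho(I-\mathrm{diag}(d)+W)>1$. Then (1) has a unique nonzero equilibrium $x^*$. It is positive and attracts every nonzero initial condition.

We count the following events.

*Definition 1.* Node $i$ has $m$ *waves of height* $\epsilon$ if there are times $t_0<\dots<t_{2m}$ such that $x_i(t_l)\ge\max\{x_i(t_{l-1}),x_i(t_{l+1})\}+\epsilon$ for all odd $l$. They are *overshoots of height* $\epsilon$ if $x_i(t_l)\le x_i^*$ for even $l$ and $x_i(t_l)\ge x_i^*+\epsilon$ for odd $l$.

The upper bound is expressed through

$$K=N\cdot\frac{\max_i\beta_i}{\min_i\beta_i}\cdot\frac{\max_i(\delta_i+\sum_j\beta_{ij})}{\min_i\delta_i},$$

which does not depend on $h$.

## 3. MAIN RESULTS

Throughout this section, $\mathcal G$ is undirected and Assumptions 1–3 hold. An endemic equilibrium need not exist.

Let $\pi$ be the probability vector with $\pi_i$ proportional to $1/\beta_i$. Then $\pi_iW_{ij}=\pi_jW_{ji}$, $\pi_i\ge1/K$ and $d_i\ge2r/K$. For $v\in[0,1)^N$ define

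$$\langle z,z'\rangle_v=\sum_i\frac{\pi_iz_iz_i'}{1-v_i},$$

with norm $\|\cdot\|_v$. We write $\|\cdot\|$ for the case $v=0$, and note that $\|z\|_\infty\le\sqrt K\|z\|$. For $0\le y\le v$ put

$$G(y,v)=\mathrm{diag}(\mathbf 1-d-Wy)+\mathrm{diag}(\mathbf 1-v)W.$$

The matrix $J(y)=G(y,y)$ is the Jacobian of $f$ at $y$.

*Lemma 3.* The matrix $G(y,v)$ is nonnegative, and it is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_v$. Moreover, $1-x_i(k)\ge1/K$ for all $i$ and all $k\ge\lceil1/r\rceil$.

**Proof.** Self-adjointness follows from $\pi_iW_{ij}=\pi_jW_{ji}$. By Assumption 3, $1-d_i-(Wy)_i\ge\sum_jW_{ij}(1-v_j)\ge0$. Hence

$$\langle z,G(y,v)z\rangle_v\ge\frac12\sum_{i,j}\pi_iW_{ij}\Big(\frac{1-v_j}{1-v_i}z_i^2+\frac{1-v_i}{1-v_j}z_j^2+2z_iz_j\Big)\ge0.$$

Finally, $1-x_i(k+1)\ge d_i+(1-r)(1-x_i(k))$ gives $1-x_i(k)\ge\frac2K(1-(1-r)^k)$. ∎

Until the proof of Theorem 1 we count time from the instant $\lceil1/r\rceil$, so that $1-x_i(k)\ge1/K$ for all $k\ge0$.

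### 3.1 Speed of Decline

We first show that late declines are slow.

*Lemma 4.* For every node $i$:

i) $x_i(k+1)\ge\lambda x_i(k)-Kr\lambda^k$ for all $\lambda\in(0,1]$ and $k\ge0$;

ii) $\sum_{k\ge24K^7/r}(x_i(k)-x_i(k+1))_+\le24$.

**Proof.** Let $z(k)=(\lambda x(k)-x(k+1))_+$ and $E(k)=\|z(k)\|^2_{x(k)}$. Fix $k$ and write $x=x(k)$, $y=x(k+1)$, $z=z(k)$, $z'=z(k+1)$, $v=\max(x,y)$ and $G=G(y,v)$.

We claim that $z'\le Gz$. Put $u=\lambda x-y$. If $x_i\ge y_i$, then

$$\lambda f_i(x)-f_i(y)=(1-d_i)u_i+(1-x_i)(Wu)_i-(x_i-y_i)(Wy)_i\le(Gu)_i,$$

because $x_i-y_i\ge u_i$. If $x_i<y_i$, then

$$\lambda f_i(x)-f_i(y)=(1-d_i)u_i+\lambda(y_i-x_i)(Wx)_i+(1-y_i)(Wu)_i\le(1-y_i)(Wu)_i,$$

because $(Wx)_i\le1-d_i$. Both bounds are at most $(Gz)_i$, which proves the claim.

On the support of $z$ we have $v_i=x_i>0$ and $(Gx)_i\le f_i(x)\le\lambda x_i$. On the support of $z'$ we have $y_i>0$ and $(Gy)_i\le\lambda y_i-z_i'-y_i(Wy)_i$. Lemma 1 i) gives

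$$\langle z,Gz\rangle_v\le\lambda E(k),\qquad\langle z',Gz'\rangle_v\le\lambda\|z'\|_v^2-\Delta,$$

where $\Delta=\sum_{i:z_i'>0}\pi_i(z_i')^2\big(z_i'/y_i+(Wy)_i\big)$. By the Cauchy–Schwarz inequality for the semidefinite form of $G$,

$$\|z'\|_v^4\le\langle z',Gz\rangle_v^2\le\lambda E(k)\big(\lambda\|z'\|_v^2-\Delta\big).\tag{3}$$

Thus $E(k+1)\le\|z'\|_v^2\le\lambda^2E(k)$. Since $E(0)\le Kr^2$, statement i) follows.

Now let $\lambda=1$. Then (3) yields $E(k+1)\le E(k)-\Delta$. Where $z_i'>0$, the factor $z_i'/y_i+(Wy)_i$ is at least $z_i'+(Wy)_i\ge d_iy_i$. It is also at least $z_i'/y_i$, and hence at least $\sqrt{d_iz_i'}$. Using $E(k+1)\le K\|z'\|_\infty^2$, we obtain

$$E(k+1)\le E(k)-\sqrt r\,K^{-3}E(k+1)^{5/4}.$$

Consequently, for each integer $j\ge0$, at most $7K^32^{j/2}/r$ times $k$ satisfy $4^{-j-1}<E(k)/(Kr^2)\le4^{-j}$. At these times $z_i(k)\le Kr2^{-j}$. The indices with $2^{j/2}\le K^4$ account for an initial segment of at most $24K^7/r$ times. The others contribute at most $24$ to $\sum_kz_i(k)$. ∎

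Fix an integer $s\ge1/r$ and numbers $0<\eta\le1/100$ and $0<\omega\le\eta/(Krs)$. Let

$$k_0=\Big\lceil\frac s\eta\log\frac{Krs}{\eta\omega}\Big\rceil.$$

Lemma 4 i) with $\lambda=1-\eta/s$ gives $x_i(k+1)+\omega\ge\lambda(x_i(k)+\omega)$ for $k\ge k_0$. Therefore

$$x_i(k')+\omega\ge\Big(1-\eta\frac{k'-k}s\Big)(x_i(k)+\omega),\qquad k_0\le k\le k'.\tag{4}$$

The next lemma says that nodes which have not grown cannot amplify a perturbation by much.

*Lemma 5.* Let $p\ge k_0$ and $q\ge p+s$. Put $\Omega=\{i:x_i(q)<(1+3\eta)x_i(p)\}$ and $y=\frac35(x(q)-\omega\mathbf 1)_+$. If $\Omega$ is nonempty, then $\rho(J(y)_\Omega)^s\le1.1$.

**Proof.** Let $\gamma=1+3\eta/s$ and $\phi=\min_{p\le k\le q}\gamma^{q-k}x(k)$. Take $i\in\Omega$. Since $x_i(p)>0$ and $d_i<1$, we have $\phi_i>0$. Since $\gamma^{q-p}\ge1+3\eta$, the minimum defining $\phi_i$ is attained at some time $k+1>p$. Equation (1) at time $k$ then gives

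$$(1-d_i)\phi_i+(1-x_i(k))(W\phi)_i\le\gamma\phi_i.$$

In particular, $(W\phi)_i\le2Kr\phi_i$. Also $x_i(k+1)\le\phi_i$, so (4) gives $x_i(k)\le\frac65\phi_i+\omega$. As $y\ge\frac35\phi-\omega\mathbf 1$,

$$(J(y)\phi)_i\le(1-d_i+r\omega)\phi_i+\big(1-\tfrac65\phi_i+\omega\big)(W\phi)_i\le(\gamma+5Kr\omega)\phi_i.$$

By Lemmas 1 and 3, $\rho(J(y)_\Omega)\le1+8\eta/s$. Finally, $e^{0.08}<1.1$. ∎

### 3.2 Alternating Sums

Fix $\Theta\in[0,1/2]$. For a sequence $u=(u_0,\dots,u_{2m})$ in $[0,1]$ with $m\ge1$, define

$$\mathrm{alt}(u)=u_1-u_2+\dots+u_{2m-1},\qquad\kappa(u)=\Theta\,\mathrm{alt}(u)-u_0-u_{2m}.$$

Note that $\kappa(u)\le m$ and that $\kappa(u)_+$ is nondecreasing in $\Theta$. A *subsequence* always has odd length at least three. We call $u$ *tame* if $\kappa\le0$ on all its subsequences, including $u$ itself. The nonlinearity in (2), applied termwise, preserves this property.

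*Lemma 6.* If $u$ and $v$ are tame, then so is $u\oplus v$.

**Proof.** Let $\theta=\Theta/(2-\Theta)$. We first show that $u$ is tame if and only if

$$\theta\sum_{a<l\le b}|u_l-u_{l-1}|\le u_a+u_b\quad\text{for all }a\le b.\tag{5}$$

For a subsequence $w$ running from index $a$ to index $b$, the condition $\kappa(w)\le0$ reads $\theta(2\,\mathrm{alt}(w)-u_a-u_b)\le u_a+u_b$. The bracket is at most the sum in (5), so (5) implies tameness.

For the converse, use induction on $b-a$. If $u_{a+1}\le u_a$ or $u_{b-1}\le u_b$, then (5) follows from the shorter interval, since $\theta\le1$. Otherwise the ends and the turning points form a subsequence whose bracket equals the sum.

Let $T_l=\theta\sum_{0<j\le l}|u_j-u_{j-1}|$. Condition (5) says that the intervals $[T_l-u_l,T_l+u_l]$ meet pairwise, and hence have a common point. Subtracting this point from $T$ gives a sequence $\mu$ with

$$|\mu_l|\le u_l,\qquad\mu_l-\mu_{l-1}\ge\theta|u_l-u_{l-1}|.\tag{6}$$

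Conversely, (6) implies (5). Let $\mu'$ be such a sequence for $v$.

On $[-1,1]^2$ define $g(a,b)=a+b$ if $ab\le0$, and $g(a,b)=\mathrm{sign}(a)(|a|\oplus|b|)$ otherwise. This function is continuous and satisfies $|g(a,b)|\le|a|\oplus|b|$. Its slopes in $a$ and $b$ are at least $1-|b|$ and $1-|a|$, respectively. Hence

$$g(\mu_l,\mu_l')-g(\mu_{l-1},\mu_{l-1}')\ge\theta(1-v_{l-1})|u_l-u_{l-1}|+\theta(1-u_l)|v_l-v_{l-1}|.$$

The right side is at least $\theta|(u\oplus v)_l-(u\oplus v)_{l-1}|$. So $g(\mu,\mu')$ satisfies (6) for $u\oplus v$. ∎

We need a quantitative version.

*Lemma 7.* Let $\xi\ge0$, and suppose that $\kappa\le\xi$ on all proper subsequences of $u$ and of $v$. Then $\kappa(u)\le\Theta(u_1-u_2)+\xi$ and

$$\kappa(u\oplus v)\le(1-v_2)\kappa(u)_++(1-u_2)\kappa(v)_++6m\xi.\tag{7}$$

**Proof.** For $m\ge2$,

$$\begin{aligned}\kappa(u)&=\Theta(u_1-u_2)+\kappa(u_0,u_3,\dots,u_{2m})\\&=\Theta u_1+(1-\Theta)u_2-u_0+\kappa(u_2,u_3,\dots,u_{2m}).\end{aligned}\tag{8}$$

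This gives the first claim, which is immediate for $m=1$.

To prove (7), first let $\xi=0$. We construct a tame sequence $\hat u$ that differs from $u$ only at index 1 and satisfies $\hat u_1\ge u_2$ and $\Theta(u_1-\hat u_1)\le\kappa(u)_+$.

If $\kappa(u)\le0$, then $u$ is tame and we take $\hat u_1=\max(u_1,u_2)$. Deleting or repeating a term preserves (5), so $\hat u$ is tame.

If $\kappa(u)>0$, take $\hat u_1=u_1-\kappa(u)/\Theta$, so that $\kappa(\hat u)=0$. Applied to $\hat u$, the two identities in (8) give $\hat u_1\ge u_2$ and then $\hat u_1\ge u_0$. Both inequalities are clear for $m=1$. Consider a proper subsequence of $\hat u$ that contains index 1. If this index comes second, then $\kappa$ is no larger than for $u$. If it comes first, replacing it by index 0 gives a proper subsequence of $u$ and does not decrease $\kappa$. So $\hat u$ is tame.

Construct $\hat v$ likewise. Lemma 6 gives $\kappa(\hat u\oplus\hat v)\le0$, and

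$$u_1\oplus v_1-\hat u_1\oplus\hat v_1\le(1-\hat v_1)(u_1-\hat u_1)_++(1-\hat u_1)(v_1-\hat v_1)_+.$$

This proves (7) for $\xi=0$.

For $0<\xi<1$, apply this case to $\xi\mathbf 1+(1-\xi)u$ and $\xi\mathbf 1+(1-\xi)v$, which is possible because $\kappa(\mathbf 1)\le-1$. The substitution does not increase the first two terms on the right of (7), and it changes each of the $2m+1$ entries of $u\oplus v$ by at most $2\xi$. For $\xi\ge1$, (7) is trivial. ∎

### 3.3 Number of Waves

Let $\Theta_n(\ell)$ be half the probability that a simple random walk on the integers, started at $\ell\ge0$, visits $0$ within $n$ steps. It is nonincreasing in $\ell$, and for $\ell,n\ge1$,

$$\Theta_0(\ell)=0,\qquad\Theta_n(\ell)=\tfrac12\big(\Theta_{n-1}(\ell-1)+\Theta_{n-1}(\ell+1)\big).\tag{9}$$

By the reflection principle, the walk misses $0$ with probability at most $\ell/\sqrt n$. Hence $\Theta_n(\ell)\ge1/4$ when $n\ge4\ell^2$.

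A tuple of times $t=(t_0<\dots<t_{2m})$ with $m\ge1$ is *admissible of order $m$* if all its entries are congruent modulo $s$ and the inner times $t_1,\dots,t_{2m-1}$ are at least $2s$ apart. Its *span* is $\ell=(t_{2m}-t_0)/s$. Let $\kappa^n_t\in\mathbb R^N$ have the entries $\kappa(x_i(t_0),\dots,x_i(t_{2m}))$, computed with $\Theta=\Theta_n(\ell)$. Define

$$\Psi(m,n,j)=\sup\big\{\|(\kappa_t^n)_+\|:\ t\text{ admissible of order at most }m,\ t_0\ge k_0+js\big\},$$

with $\Psi(0,n,j)=0$. The following estimate is the core of the proof.

*Proposition 1.* Let $M\ge1$ and $\Gamma=1500MKrs$. For all $0\le m\le M$ and $n,j\ge0$,

$$\Psi(m,n,j)\le\Gamma^m100^n(0.95^j+\omega).$$

**Proof.** The claim is clear if $m$, $n$ or $j$ is zero. Since $0.9+0.03+0.02=0.95$, it follows by induction once we prove, for $m,n\ge1$,

$$\Psi(m,n,j+1)\le0.9\,\Psi(m,n,j)+3\,\Psi(m,n-1,j)+\frac\Gamma{100}\big(\Psi(m-1,n,j)+\omega\big).\tag{10}$$

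Let $t$ be admissible with $t_0\ge k_0+js$. We may assume that its order is exactly $m$, since the right side of (10) is nondecreasing in $m$. For $0\le\sigma\le s$ put $Z(\sigma)=(\kappa^n_{t+\sigma})_+$, where $t+\sigma$ is the shifted tuple. We must bound $\|Z(s)\|$.

If $t_2=t_1+s$, then $m=1$, and (4) with $\Theta\le1/2$ gives $Z(s)\le\omega\mathbf 1$. So assume $t_2\ge t_1+2s$.

*Step 1: a linear comparison.* Take $\Omega$ and $y$ from Lemma 5 with $p=t_1+s$ and $q=t_2$, and let $\xi=K(\Psi(m-1,n,j)+\omega)$. Proper subsequences of $t+\sigma$ are admissible, with smaller order and no larger span. Hence, at every node, $\kappa$ with the coefficient $\Theta_n(\ell)$ is at most $\xi-\omega$ on them. By (4), $y\le x(t_2+\sigma)$. Equations (2) and (7) now give

$$Z(\sigma+1)\le J(y)Z(\sigma)+6mr\xi\mathbf 1,\qquad0\le\sigma<s.$$

For $i\notin\Omega$, (4) gives

$$x_i(t_1+\sigma)\le\frac{x_i(p)+\eta\omega}{1-\eta},\qquad x_i(t_2+\sigma)\ge(1-\eta)(1+3\eta)x_i(p)-\eta\omega.$$

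Since $(1-\eta)^2(1+3\eta)\ge1$, we get $x_i(t_1+\sigma)-x_i(t_2+\sigma)\le\omega$. The first claim of Lemma 7 then yields $Z_i(\sigma)\le\xi$.

On $\Omega$ the comparison therefore holds with the matrix $J(y)_\Omega$ and the error $7mr\xi$. Let $P$ be $(J(y)_\Omega)^s$, extended by zeros. Since $y\le\frac35\mathbf 1$, we have $\|\cdot\|\le\|\cdot\|_y\le1.6\|\cdot\|$. Iterating and using Lemma 5, we obtain

$$Z(s)\le PZ(0)+\zeta,\qquad\|\zeta\|_y\le1.6\,(7.7mrs+1)\xi\le15mrs\xi.$$

*Step 2: splitting off the common part.* Let $c=\min(Z(0),Z(s))$. The vectors $u=Z(0)-c$ and $v=Z(s)-c$ are nonnegative and have disjoint supports, and $v\le Pu+Pc+\zeta$. The matrix $P$ is positive semidefinite with $\rho(P)\le1.1$. Pairing with $v$ and using Lemma 1 ii) gives

$$\|v\|_y\le0.55\|u\|_y+1.1\|c\|_y+\|\zeta\|_y.$$

Hence

$$\|Z(s)\|\le0.9\|Z(0)\|+3\|c\|+15mrs\xi.\tag{11}$$

*Step 3: bounding the common part.* We have $c\le\frac12(\kappa_t^n+\kappa_{t+s}^n)_+$. Let $X_0$ and $X_1$ be the vectors of alternating sums over the inner times of $t$ and of $t+s$, and put $\Theta_\pm=\Theta_{n-1}(\ell\pm1)$. By (9), $\frac12(\kappa_t^n+\kappa_{t+s}^n)$ is the average of the four vectors

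$$\Theta_+X_a-x(t_0)-x(t_{2m}+s),\qquad\Theta_-X_a-x(t_0+s)-x(t_{2m}),\qquad a\in\{0,1\}.$$

Each is of the form $\kappa^{n-1}_{t'}$ with $t'$ admissible and $t_0'\ge t_0$, unless it is of the second kind and one end time coincides with the adjacent inner time.

In that case the vector is nonpositive if $m=1$. If $m\ge2$, use the following identity, with $\Theta=\Theta_-$, or its mirror image:

$$\kappa(w_1,w_1,w_2,w_3,\dots)=(1-\Theta)\kappa(w_1,w_3,\dots)+\Theta\kappa(w_2,w_3,\dots).$$

Both tuples on the right are admissible and have span at most $\ell-1$.

In all cases, the positive part of each of the four vectors has norm at most $\Psi(m,n-1,j)$. So $\|c\|\le\Psi(m,n-1,j)$, and (11) gives (10). ∎

We can now state the main theorem.

*Theorem 1.* For every $\epsilon\in(0,1)$ there is a constant $C(\epsilon)$ with the following property. If $\mathcal G$ is undirected and Assumptions 1–3 hold, then every node has at most $C(\epsilon)(\log K)^{3/2}$ waves of height $\epsilon$.

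**Proof.** Fix a node $i$. Its waves provide *falls*, that is, times $p_1<q_1<p_2<q_2<\cdots$ with $x_i(p_l)-x_i(q_l)\ge\epsilon$. At most $2/\epsilon+1$ of them start in the $\lceil1/r\rceil$ steps that we discarded. Below, all implied constants depend only on $\epsilon$. Put

$$L=\log K,\quad\eta=\epsilon/100,\quad M=\lceil14/\epsilon\rceil,\quad\ell_0=\lceil\sqrt L\rceil,\quad n=4(\ell_0+1)^2.$$

For an integer $s$ with $1\le rs\le24K^7$, choose $\omega=\eta K^{-1}\Gamma^{-M}100^{-n}$ and $j=\lceil20\log(1/\omega)\rceil$. Then $\log(1/\omega)=O(L)$, so $k_0+(j+1)s\le C_1Ls$ for some $C_1=C_1(\epsilon)\ge2$. Since $0.95^j\le\omega$, Proposition 1 gives

$$\kappa_t^n\le\mathbf 1\tag{12}$$

for all admissible $t$ of order $M$ with $t_0\ge k_0+js$.

We claim that a window $[T,T+\ell_0s]$ with integer $T\ge C_1Ls$ cannot contain $M$ falls. Suppose that it does, and number them from 1. By (4), each lasts at least $50s$ steps. Round each $p_l$ up and each $q_l$ down to the grid $T+2s\mathbb Z$, obtaining $p_l'$ and $q_l'$. The order of the times is preserved, and (4) gives

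$$x_i(p_l')-x_i(q_l')\ge\epsilon-8\eta=0.92\epsilon.$$

The tuple $t=(p_1'-s,p_1',q_1',\dots,p_M',q_M')$ is admissible with span at most $\ell_0+1$. Therefore $(\kappa_t^n)_i\ge\frac14\cdot0.92M\epsilon-2>1$, contradicting (12).

Thus at most $M$ falls start in each such window, and $O(\sqrt L)$ falls start in $[C_1Ls,2C_1Ls]$. Let $s$ run through $\lceil1/r\rceil,2\lceil1/r\rceil,4\lceil1/r\rceil,\dots$ as long as $rs\le24K^7$. These $O(L)$ intervals cover all times between $C_1L\lceil1/r\rceil$ and $24K^7/r$, and they contribute $O(L^{3/2})$ falls. Only $O(L)$ falls start earlier, because $x_i$ loses at most $r$ per step. Only $O(1)$ start later, by Lemma 4 ii). ∎

For homogeneous rates on simple graphs, the rates disappear from the bound.

*Corollary 1.* If in addition $\mathcal G$ is simple and the rates are homogeneous, then every node has at most $C'(\epsilon)(\log N)^{3/2}$ waves of height $\epsilon$.

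**Proof.** Let $\tau=\beta/\delta$. Since $K\le N(1+\tau N)$, Theorem 1 covers $\tau\le64\epsilon^{-3}$. We show that there is no fall for larger $\tau$.

In this case $d=h\delta\le1/\tau\le\epsilon/4$. Suppose $x_i(p)=a\ge\epsilon$, and let $j$ be a neighbor of $i$. During the next $\lceil\epsilon/(4d)\rceil$ steps we have $x_i\ge a-\epsilon/2\ge\epsilon/2$, and hence

$$1-x_j(k+1)\le d+(1-\tau d\epsilon/2)(1-x_j(k)).$$

After these steps, $1-x_j\le e^{-\tau\epsilon^2/8}+2/(\tau\epsilon)\le\epsilon/2$. The state then dominates $v=(a-\epsilon/2)(e_i+e_j)$. Since $f(v)\ge v$ and $f$ preserves order, $x_i$ stays at least $a-\epsilon/2$ forever. ∎

*Remark 1.* Both bounds are uniform in $h$. By the convergence of Euler's method on compact time intervals, they also hold for the continuous-time model, with the constants for $\epsilon/2$.

## 4. EXAMPLES

This section shows that the exponent $3/2$ is exact. The construction uses delay lines of $L$ communities with geometrically decreasing sizes. Each line delivers one pulse whose width is of order $1/\sqrt L$ times its arrival time. So on the order of $\sqrt L$ pulses fit into each doubling of time, and on the order of $L$ doublings are available with $e^{O(L)}$ nodes.

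*Theorem 2.* Let $0<\epsilon<1/4$. There is $c>0$ such that the following holds for all large $N$. There exist a connected simple undirected graph with at most $N$ nodes, homogeneous rates, a sampling period and an initial condition satisfying Assumptions 1–3, for which $x^*$ exists and some node $o$ has these properties:

i) $|x_o^*-1/2|\le\epsilon$;

ii) $x_o$ passes from below $\epsilon$ to above $1-\epsilon$ and back at least $c(\log N)^{3/2}$ times.

For strongly connected simple directed graphs, the same holds with $N^{1/62}$ passages.

**Proof.** We choose integers $\Lambda$ and then $D$, large in terms of $\epsilon$, and let $L\to\infty$ through even perfect squares. Put

$$R=2^L,\quad Q=R^5,\quad S=\Lambda\sqrt LR^7,\quad m=\lfloor\sqrt L\log R/D\rfloor,\quad\delta=1,\quad\beta=1/Q.$$

For $1\le\nu\le m$ let $n_\nu=\lceil Qe^{-D\nu/\sqrt L}/10\rceil$ and $\alpha_\nu=n_\nu/Q\in[1/(10R),1/5]$.

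*Step 1: the graph.* Line $\nu$ consists of cells $l=1,\dots,L$ of sizes $4^{L-l}S$. A node of cell $l$ has $Q-5n_\nu$ neighbors in its own cell, $4n_\nu$ in cell $l-1$ and $n_\nu$ in cell $l+1$, whenever these cells exist. A separate cell, the reservoir, has $R^7$ nodes and is regular of degree $Q+R^3$. The required regular and biregular graphs exist, since the sizes are even, exceed the degrees and give matching edge counts.

Join the node $o$ to all nodes of the reservoir and of the last cell of every line. The graph is connected and has at most $2^{10L}$ nodes. The reservoir has degree above $Q$, so $x^*$ exists. States that are constant on cells remain so, and by Lemma 2 the equilibrium is such a state.

It suffices to find the passages in continuous time, because they persist for small $h$ and $x^*$ does not depend on $h$. Let $H$ be the tridiagonal $L\times L$ matrix with diagonal $-5$, subdiagonal $4$ and superdiagonal $1$. The cell values $y^\nu\in\mathbb R^L$ of line $\nu$, the reservoir value $w$ and the value $x_o$ satisfy

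$$\begin{aligned}\dot y^\nu&=\mathrm{diag}(\mathbf 1-y^\nu)\big[(I+\alpha_\nu H)y^\nu+x_oe_L/Q\big]-y^\nu,\\\dot w&=(1-w)\big[(1+R^{-2})w+x_o/Q\big]-w,\\\dot x_o&=(1-x_o)U-x_o,\qquad U=\Lambda\sqrt LR^2\sum_\nu y_L^\nu+R^2w.\end{aligned}$$

*Step 2: the equilibrium.* At $x^*$ we have $-\alpha_\nu Hy^\nu\le e_L/Q$. Since $(-H)^{-1}\ge0$ and $-H\mathbf 1\ge e_L$, it follows that $y^\nu\le10R^{-4}\mathbf 1$. The reservoir equation gives

$$(1+R^{-2})w=R^{-2}+\frac{(1-w)x_o}{Qw}.$$

Hence $w\ge R^{-2}/2$, and then $R^2w\to1$. So $U\to1$ and $x_o^*\to1/2$.

*Step 3: the pulses.* Start with $y^\nu=R^{-2}e_1$ and $w=x_o=0$, and let $T=20LR$. The matrices $I+\alpha_\nu H$ and $e^{tH}$ are nonnegative with row sums at most one. On $[0,T]$ we therefore have $y^\nu\le2R^{-2}\mathbf 1$ and $w\le2T/Q$. It follows that $\|\dot y^\nu-\alpha_\nu Hy^\nu\|_\infty\le4R^{-4}$. Variation of constants gives

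$$U(t)=\Lambda\sqrt L\sum_\nu(e^{\alpha_\nu tH})_{L1}+O(L^2R^{-1}\log R),\qquad0\le t\le T.\tag{13}$$

The eigenvalues of $-H$ are $\lambda_l=5-4\cos(l\pi/(L+1))\in[1,9]$, and their product is $(4^{L+1}-1)/3$. The Laplace transform of $(e^{tH})_{L1}$ is $4^{L-1}/\prod_l(z+\lambda_l)$. As in the classical formula for birth–death passage times, $(e^{tH})_{L1}$ is thus a constant in $[3/16,1]$ times the density of a sum of independent exponential variables with rates $\lambda_l$. This sum has mean $\mu\in[L/9,L]$ and standard deviation $\sigma\in[\sqrt L/9,\sqrt L]$.

Let $g$ be the density of the standardized sum. Its characteristic function at $\theta$ has modulus at most $(1+\theta^2/162)^{-1}$. By the central limit theorem and Fourier inversion, $g$ tends uniformly to the standard normal density. As a convolution of log-concave densities, $g$ is log-concave. Comparing its values at $0$ and $\pm1$ gives $g(z)\le e^{-|z|/3}$ for all $z$ when $L$ is large. Now (13) reads

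$$U(t)=\Lambda_L\sum_{\nu'=1}^m g\Big(\frac{\alpha_{\nu'}t-\mu}\sigma\Big)+o(1),\qquad\frac{3\Lambda}{16}\le\Lambda_L\le9\Lambda.$$

*Step 4: the passages.* For $\nu=\frac12,1,\frac32,\dots,m+\frac12$, let $I_\nu$ be the interval of length $L^{1/4}$ that starts at $10\mu e^{D\nu/\sqrt L}$. These intervals are disjoint and lie in $[0,T]$. On $I_\nu$,

$$\alpha_{\nu'}t=\mu e^{D(\nu-\nu')/\sqrt L}+O(L^{1/4}).$$

If $\nu$ is an integer, the term $\nu'=\nu$ gives $U\ge\Lambda/15$ on $I_\nu$. Choose $\Lambda\ge30/\epsilon$, so that $U\ge2/\epsilon$ there.

If $\nu$ is not an integer, the argument of $g$ has modulus at least $\min\{D|\nu-\nu'|,\sqrt L\}/18-o(1)$. Hence, on $I_\nu$,

$$U\le10\Lambda\Big(2\sum_{l\ge0}e^{-D(l+1/2)/54}+me^{-\sqrt L/54}\Big)+o(1),$$

which is at most $\epsilon/2$ for large $D$ and $L$.

The lengths of the intervals tend to infinity. By the equation for $x_o$, its values at their right ends are alternately below $\epsilon$ and above $1-\epsilon$. This gives $m$ passages, and $m$ is of order $L^{3/2}$. Taking the largest permitted $L$ with $2^{10L}\le N$ proves the undirected case.

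*Step 5: directed graphs.* Take $R=L^4$ and give all cells of the lines size $S$. A node of cell $l$ now has $Q-n_\nu$ neighbors in its own cell. An $n_\nu$-regular bipartite graph is directed from each cell to the next. The node $o$ receives edges from all nodes of the last cells and sends edges to all nodes of the first cells. The reservoir is attached as before.

Now $H$ has diagonal $-1$, subdiagonal $1$ and no superdiagonal. The input $x_oe_L/Q$ becomes $x_oe_1/Q$, and $-H\mathbf 1=e_1$. The function $(e^{tH})_{L1}$ is the density of a sum of $L$ exponential variables of rate one. The error in (13) still tends to zero, so Steps 2–4 apply. For large $L$ there are at most $L^{31}$ nodes and $m\ge2\sqrt L$ passages. The largest permitted $L$ with $L^{31}\le N$ gives the claim. ∎

Corollary 1 and Theorem 2 together answer our question.

*Corollary 2.* Fix $0<\epsilon<1/2$. Among connected simple undirected graphs with at most $N$ nodes, with homogeneous rates above the epidemic threshold and under Assumptions 1–3, the largest number of overshoots of height $\epsilon$ at one node is of order exactly $(\log N)^{3/2}$ as $N\to\infty$.

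*Remark 2.* The same number of waves can occur on a trajectory that stays above the equilibrium. Reduce the reservoir to $R^6$ nodes, and start from $x^*$ plus $R^{-2}$ on the first cells. Then $w\le2R^{-2}$ at all times, the reservoir contributes $O(1/R)$ to $U$, and (13) is unchanged. So the non-monotonicity noted in Remark 1 of Liu et al. (2020) can be as large as Theorem 1 allows.

## 5. CONCLUSION

Under the sampling assumption of Liu et al. (2020), a node of a simple undirected network with homogeneous rates can overshoot its endemic level by a fixed margin below $1/2$ on the order of $(\log N)^{3/2}$ times, and no more. Heterogeneous rates affect the upper bound only logarithmically, whereas one-way contacts allow polynomially many overshoots.

We have not optimized the dependence on the margin. Our examples also have large degrees, and the correct order for graphs of bounded degree remains open.
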